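# On the Complexity of Maximum Entropy Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the means and all pairwise correlations of $n$ variables with values $\pm1$, we consider inference in the maximum entropy distribution with these statistics. We show that for weakly dependent statistics this problem has a sharp computational threshold, which can be read off the input.

Let $\Sigma$ be the covariance matrix. Let $1-R^2$ be the least mean squared error with which some variable is predicted by an affine function of the others, and put $\kappa=R^2\lambda_{\max}(\Sigma)$. Weak dependence means that $R/\lambda_{\min}(\Sigma)$ is at most a small constant. For every $\kappa_0<1$, all sufficiently weakly dependent statistics with $\kappa\le\kappa_0$ are consistent. Their maximum entropy distribution, conditioned on any partial assignment, can be approximately sampled in polynomial time. For every $\kappa_0>1$, approximating such conditional probabilities is NP-hard, however weak the dependence.

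Without conditioning, the problem is NP-hard once $\kappa$ may be a large constant. For unrestricted complete $k$-wise statistics, it is NP-hard to estimate a $(k+1)$-wise maximum entropy probability with any constant error below the trivial one. This answers a question of Kilian and Naor.

## 1 Introduction

### 1.1 Drawing conclusions from statistics

A table of statistics rarely determines a distribution. The usual remedy, due to Jaynes [11], is to adopt the distribution of greatest entropy that agrees with the table, and to condition it on whatever is later observed. For pairwise statistics this distribution is an Ising model, or a limit of such models. It is often fitted to data whose individual correlations are weak [18].

Kilian and Naor [14] proved that it is NP-hard to check pairwise statistics for consistency, even approximately. They ended by asking for the complexity of reasoning about the maximum entropy distribution. In particular, they asked whether its $(k+1)$-wise probabilities can be approximated from $k$-wise constraints. We address two questions.

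- How hard is maximum entropy inference in general?
- Can one tell, from the statistics alone, that it will be easy?

Our main result concerns the second question. For weakly dependent statistics we identify one easily computed number, and show that inference given evidence passes from polynomial time to NP-hard as this number crosses 1.

### 1.2 Previous work

Singh and Vishnoi [20] and Roughgarden and Kearns [17] relate the computation of maximum entropy distributions to counting and inference. Montanari [16] and Bresler, Gamarnik and Shah [6] show that recovering the parameters of a graphical model from its marginals is hard. Tatti [21] shows that exact evaluation of a maximum entropy query from itemset frequencies is PP-hard.

Much more is known when an Ising model is given by its coupling matrix $J$. Sampling is easy if $\lambda_{\max}(J)-\lambda_{\min}(J)<1$, by work of Bauerschmidt and Bodineau [3] and Eldan, Koehler and Zeitouni [8]. Kunisky [15] gave evidence that the constant 1 is optimal, and Galanis, Kalavasis and Kandiros [10] proved NP-hardness beyond it. These criteria refer to the couplings. In our problem the couplings are unknown and may not exist. We know of no earlier sharp threshold stated in terms of the given correlations.

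### 1.3 Weak dependence, the threshold, and inference without evidence

Our variables $X_1,\dots,X_n$ take values $\pm1$.

**Definition 1** A *complete set of pairwise statistics* $S$ gives rational values for all $E[X_i]$ and $E[X_iX_j]$. Complete $k$-wise statistics are defined likewise. We call $S$ *consistent* if some distribution has these values. In that case $\mu_S$ is the unique such distribution of maximum entropy. *Evidence* is an assignment to some of the variables.

Pairwise statistics specify a covariance matrix $\Sigma$, whether or not they are consistent. If $\Sigma$ is positive definite, then
$$1/(\Sigma^{-1})_{ii}=\min\{v^T\Sigma v: v_i=1\}.\tag{1}$$
This is the least mean squared error of an affine predictor of $X_i$ from the other variables. The predictor 0 has error 1.

**Definition 2** For $S$ with positive definite $\Sigma$, put
$$R^2=\max_i\Big(1-\frac1{(\Sigma^{-1})_{ii}}\Big),\qquad \kappa(S)=R^2\,\lambda_{\max}(\Sigma).$$
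We call $S$ *$r$-weak* if $R\le r\,\lambda_{\min}(\Sigma)$.

Since $R\ge|E[X_i]|$, weak statistics are nearly unbiased. They may still show strong collective behavior. For example, if all means are 0 and all correlations are $c/\sqrt n$, then $\lambda_{\max}\approx c\sqrt n$ and $\kappa\approx c^2$.

Our main result is the following pair of theorems.

**Theorem 1** For every $\kappa_0<1$ there is an $r>0$ such that every $r$-weak complete set of pairwise statistics $S$ with $\kappa(S)\le\kappa_0$ is consistent, and $\mu_S$ has full support. Given such an $S$, any evidence $e$, and $\xi>0$, one can sample from $\mu_S(\cdot\mid e)$ within total variation distance $\xi$ in time polynomial in $|S|$ and $1/\xi$.

**Theorem 2** For every $\kappa_0>1$ and $r>0$ there is a $\gamma>0$ such that the following is NP-hard. Given a consistent $r$-weak complete set of pairwise statistics $S$ with $\kappa(S)\le\kappa_0$, and evidence $e$ of positive probability, distinguish
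$$\mu_S(X_1=1\mid e)\ge\tfrac12+\gamma\qquad\text{from}\qquad\mu_S(X_1=1\mid e)\le\tfrac12-\gamma .$$

When there is no evidence, $\kappa$ still governs the complexity. Here we locate the transition only up to a constant factor.

**Theorem 3** There is a constant $\kappa_1$ such that for every $r>0$ there is a $\gamma>0$ for which the following is NP-hard under nonadaptive Turing reductions. Given a consistent $r$-weak complete set of pairwise statistics $S$ with $\kappa(S)\le\kappa_1$, estimate within $\gamma$ the $\mu_S$-probability of a conjunction of three literals.

Finally, we answer the question of [14] as it was posed.

**Theorem 4** Fix $k\ge2$ and $0<\epsilon<2^{-k}$. Given consistent complete $k$-wise statistics $S$ and a conjunction $F$ of $k+1$ literals, it is NP-hard to distinguish $\mu_S(F)=2^{-k}$ from $\mu_S(F)\le\epsilon$. Computing $\mu_S(F)$ exactly is #P-hard.

This gap is optimal. The statistics determine all but the top Fourier coefficient of the law of $k+1$ variables. Setting that coefficient to 0 estimates $\mu_S(F)$ within $2^{-k-1}$.

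### 1.4 Techniques Used

Theorem 1 rests on three implications, which form a circle.

1. If the local fields of the model are small, a discrete Cramér–Rao inequality bounds its couplings in terms of $\Sigma^{-1}$.
2. This bound gives a variance inequality of Brascamp–Lieb type [5], with $\Sigma$ itself as the matrix.
3. The variance inequality shows that each variable is barely more predictable by an arbitrary function than by an affine one. So the local fields are small.

When $\kappa<1$, the bound on the fields comes out better than it went in. We can therefore carry it along a path from the uniform distribution to the given statistics.

The second step uses the Bochner method of Bakry and Émery [1], adapted to discrete systems by Boudou, Caputo, Dai Pra and Posta [4]. We claim no novelty for this method of proving spectral gaps, and we prove the version that we need.

Theorem 2 uses barely supercritical Curie–Weiss gadgets, as in [10]. The additional ingredient is a screen that makes these gadgets subcritical until the evidence is revealed. Theorems 3 and 4 use the zero-knowledge method of [14], with the randomizing tableaux of [13, 7].

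### 1.5 Intuition

The mean-field heuristic [12] estimates the couplings by $J\approx\mathrm{diag}(\Sigma^{-1})-\Sigma^{-1}$. The largest eigenvalue of this matrix is at most about
$$1+R^2-1/\lambda_{\max}(\Sigma),$$
which is below the critical value 1 exactly when $\kappa<1$.

The term $R^2$ is Onsager's reaction term [22]: a variable polarizes its neighbors, and they act back on it. Because of this reaction, a model with $\lambda_{\max}(J)>1$ can have a bounded covariance matrix. Evidence freezes the neighbors and removes the reaction. When $\kappa>1$, what remains can be supercritical.

**Outline of the paper**

Section 2 proves three lemmas on Ising models. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 treats inference without evidence.

## 2 Estimates for Ising models

An *Ising model* on $n\ge2$ spins has parameters $w=(\theta,J)$, where $J$ is symmetric with zero diagonal. Its law is
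$$\mu_w(x)=\exp\big(\theta\cdot x+\tfrac12x^TJx\big)/Z(w).$$
Let $\phi(x)$ list the $x_i$ and the $x_ix_j$ for $i<j$. Regard $w$ and $S$ as vectors with the same index set.

The function $\Phi_S(w)=\ln Z(w)-\langle w,S\rangle$ has gradient $E_w\phi-S$ and a positive definite Hessian. Also,
$$\Phi_S(w')-\Phi_S(w)=\mathrm{KL}(\mu_w\|\mu_{w'})+\langle w'-w,\;E_w\phi-S\rangle.\tag{2}$$
If $E_w\phi=S$, then $\mu_w=\mu_S$.

The *local field* at $i$ is $h_i=\theta_i+(Jx)_i$, so that $E[x_i\mid x_{-i}]=\tanh h_i$. Put
$$V=\max_iE\sinh^2h_i .$$
Throughout, $\tau$ and $\eta$ are numbers with $\sum_jJ_{ij}^2\le\tau$ and $|J_{ij}|\le\eta$ for all $i,j$. Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$, and let $\nabla f=(\partial_if)_i$. Implied constants in Sections 2 and 3 are absolute.

**Lemma 5** There are absolute constants $\tau_0\in(0,1)$ and $C$ such that every Ising model with $\tau\le\tau_0$ has the following properties.

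(i) Its covariance matrix satisfies $\Sigma^{-1}\preceq\big(1+V+C\tau(\eta+\sqrt V)\big)I-J$.

(ii) If $A=(1-C\tau\eta)I-J$ is positive definite, then $\mathrm{Var}f\le E\langle\nabla f,A^{-1}\nabla f\rangle$ for every $f$.

**Proof:** Define $\zeta_i=x_i/(2\mu(x_i\mid x_{-i}))$. Summing over $x_i$ gives
$$E[\zeta_if]=E[\partial_if],\qquad E[\zeta_i^2\mid x_{-i}]=1+\sinh^2h_i.\tag{3}$$

Fix $i\ne j$ and condition on all the other spins. Write $E'$ for the conditional expectation, $(x,y)$ for $(x_i,x_j)$, and $K$ for $J_{ij}$. The conditional law is
$$p(x,y)=\frac{(1+ax)(1+by)(1+txy)}{4(1+tab)},$$
where $t=\tanh K$, $a=\tanh(h_i-Ky)$ and $b=\tanh(h_j-Kx)$ do not depend on $(x,y)$. For any function $G$ we have $E'[\zeta_i\zeta_jG]=\sum_{x,y}q(x,y)\,xy\,G(x,y)$, where
$$q(x,y)=\frac{p(x)p(y)}{4p(x,y)}=\frac{(1+tbx)(1+tay)(1-txy)}{4D},\qquad D=(1+tab)(1-t^2).$$
The sums of $q$ against $1,x,y,xy$ are
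$$q_0=\frac{1-t^3ab}D,\quad q_x=\frac{t(b-ta)}D,\quad q_y=\frac{t(a-tb)}D,\quad q_{xy}=-\frac{t(1-tab)}D .$$
Since $|K|\le\sqrt{\tau_0}$ is small,
$$q_{xy}=-K+O\big(K^2(|ab|+|K|)\big).\tag{4}$$

(i) Let $F=E[\zeta\zeta^T]$. By (3), $\zeta$ has mean zero and $E[\zeta_ix_j]$ is the identity matrix. Thus $v^T\Sigma^{-1}v$ is the covariance of $v\cdot\zeta$ and $\sum_j(\Sigma^{-1}v)_jx_j$. Cauchy–Schwarz gives $\Sigma^{-1}\preceq F$.

By (3), $F_{ii}\le1+V$. Since $|a|\le|h_i|+\eta$ and $E|h_i|\le\sqrt V$, equation (4) gives
$$F_{ij}=E\,q_{xy}=-J_{ij}+O\big(J_{ij}^2(\sqrt V+\eta)\big).$$
The errors form a symmetric matrix with absolute row sums $O(\tau(\sqrt V+\eta))$. This proves (i).

(ii) Fix a function $g$ and put $u=\nabla g$. Under the conditioning above, write $g=g_0+\alpha x+\beta y+\gamma xy$. Then $u_i=\alpha+\gamma y$ and $u_j=\beta+\gamma x$, so
$$E'[(\zeta_i\zeta_j+K)u_iu_j]=(q_0+KE'[xy])\gamma^2+(q_y+KE'[x])\alpha\gamma+(q_x+KE'[y])\beta\gamma+(q_{xy}+K)\alpha\beta .$$

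Put $\bar a=|a|+|K|^{1/2}$ and $\bar b=|b|+|K|^{1/2}$. We have $E'[x]=(a+tb)/(1+tab)=O(\bar a)$, and likewise $E'[y]=O(\bar b)$. The four coefficients are therefore
$$1+O(K),\qquad O(K\bar a),\qquad O(K\bar b),\qquad O(K^2\bar a\bar b).$$
Hence the expression is at least $\gamma^2/2-O(K^2)(\bar a^2\alpha^2+\bar b^2\beta^2)$.

At each of the four points $(x,y)$ we have $\alpha^2\le2u_i^2+2\gamma^2$ and $\bar a^2=O(h_i^2+\eta)$. The same bounds hold for $\beta$ and $\bar b$. As $\bar a,\bar b\le2$, the term $\gamma^2/2$ absorbs the resulting $O(K^2)\gamma^2$. Taking expectations,
$$E[\zeta_i\zeta_ju_iu_j]\ge-J_{ij}E[u_iu_j]-O(J_{ij}^2)\,E\big[(h_i^2+\eta)u_i^2+(h_j^2+\eta)u_j^2\big].$$

Define $\mathcal Lg=\sum_i\zeta_i\partial_ig$. Sum the last inequality over $i\neq j$, and add the diagonal terms from (3). This gives
$$E(\mathcal Lg)^2\ge\sum_iE\big[\big(1+\sinh^2h_i-O(\tau)(h_i^2+\eta)\big)u_i^2\big]-E\langle u,Ju\rangle\ge E\langle u,Au\rangle,$$
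because $\sinh^2h_i$ absorbs $O(\tau)h_i^2$.

By (3), $E[f\,\mathcal Lg]=E\langle\nabla f,\nabla g\rangle$. So $\mathcal L$ is self-adjoint, and its kernel consists of the constants. Every $f$ of mean zero thus equals $\mathcal Lg$ for some $g$, and
$$Ef^2=E\langle\nabla f,u\rangle\le\big(E\langle\nabla f,A^{-1}\nabla f\rangle\big)^{1/2}\big(Ef^2\big)^{1/2}.\qquad\square$$

**Lemma 6** Suppose that $\tau\le\tau_0$, that $|\theta_i|\le n$ for all $i$, and that $J\preceq(1-C\tau\eta-g)I$ for some $g>0$. Then $\mu_w$, conditioned on any evidence, can be sampled within distance $\xi$ in time $\mathrm{poly}(n,1/g,1/\xi)$.

**Proof:** The conditioned law $\mu$ is an Ising model whose coupling matrix is a principal submatrix of $J$. Its local fields are bounded by $2n$. The operator $-\mathcal L$ generates the reversible continuous-time chain that flips $x_i$ at rate $(1+e^{-2x_ih_i})/4$. By Lemma 5(ii) this chain has spectral gap at least $g$. Since $\ln(1/\min\mu)=O(n^2)$, it is within $\xi/2$ of $\mu$ at time $T=O((n^2+\ln(1/\xi))/g)$.

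We simulate it jump by jump. Jumps of rate at most 1 number at most $nT$ in expectation, and each lowers $\ln\mu$ by at most $4n$. Every other jump raises $\ln\mu$ by more than 1. So the expected number of jumps is $O(n^2(T+1))$, and we may truncate using Markov's inequality. $\square$

**Lemma 7** If $\mu_w$ has $|J_{ij}|\le1$ and $Eh_i^2\le\frac14$ for all $i,j$, then for every $w'$,
$$\mathrm{KL}(\mu_w\|\mu_{w'})=\Omega\big(\min(1,\|w-w'\|_\infty/n)^2\big).$$

**Proof:** Call the divergence $d$. We may assume that $d$ is below a small constant. Fix $i\ne j$. With $\mu_w$-probability at least $\frac12$, both $|h_i|$ and $|h_j|$ are at most 1. By the chain rule, at some such $x$ the two conditional laws of $(x_i,x_j)$ have divergence at most $2d$.

The four conditional probabilities under $\mu_w$ are $\Omega(1)$ there. By Pinsker's inequality, their logarithms change by $O(\sqrt d)$ on passing to $\mu_{w'}$. Both $J_{ij}$ and $\theta_i+\sum_{l\ne i,j}J_{il}x_l$ are fixed linear combinations of these logarithms. Thus every coupling changes by $O(\sqrt d)$, and then every $\theta_i$ changes by $O(n\sqrt d)$. $\square$

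## 3 Inference below the threshold

We prove Theorem 1. We may assume that $\kappa_0\ge\frac12$. Put $\epsilon=(1-\kappa_0)/4$, and let $r$ be sufficiently small in terms of $\epsilon$. Given $S$, define
$$\ell=\lambda_{\min}(\Sigma),\qquad L=\max(1,\lambda_{\max}(\Sigma)),\qquad\delta=\min(r^2\ell^2,\kappa_0/L).$$
Then $\ell\le1\le L\le n$ and $R^2\le\delta$. Also $1/\ell\le\mathrm{tr}\,\Sigma^{-1}\le2n$.

Call a matrix $\Gamma$ *admissible* if $\ell I\preceq\Gamma\preceq LI$ and $1/(\Gamma^{-1})_{ii}\ge1-\delta$ for all $i$. By (1), the admissible matrices form a convex set. It contains $\Sigma$ and $I$.

### 3.1 A bound that improves itself

**Lemma 8** Suppose that an Ising model has an admissible covariance matrix $\Gamma$, and that $V\le(1+2\epsilon)\delta$. Then one may take $\tau=2\delta/\ell$ and $\eta=2\sqrt\delta$, and
$$|\theta_i|\le n,\qquad J\preceq(1-C\tau\eta-\epsilon/L)I,\qquad V\le(1+\epsilon)\delta .$$

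**Proof:** Let $J_i$ be the $i$th row of $J$. Then
$$J_i^T\Gamma J_i=\mathrm{Var}\,h_i\le V\le2\delta .$$
The left side is at least $\ell\|J_i\|^2$. By (1), it is also at least $(1-\delta)J_{ij}^2$. This justifies the values of $\tau$ and $\eta$. It follows that $|\theta_i|\le E|h_i|+(n-1)\eta\le n$. From $\delta\le r^2\ell^2$ we get
$$\tau\le2r^2,\qquad\tau\eta\le4r\delta,\qquad\tau^2\le4r^2\delta.$$

Now apply Lemma 5(i), noting that $\sqrt V\le\eta$ and $\delta I\preceq\kappa_0\Gamma^{-1}$. For small $r$,
$$A=(1-C\tau\eta)I-J\;\succeq\;\Gamma^{-1}-(V+3C\tau\eta)I\;\succeq\;\Gamma^{-1}-(1+3\epsilon)\delta I\;\succeq\;\epsilon\,\Gamma^{-1}.$$
This proves the bound on $J$. By Lemma 5(ii), it also gives
$$\mathrm{Var}f\le\epsilon^{-1}E\langle\nabla f,\Gamma\nabla f\rangle\quad\text{for every }f.\tag{5}$$

Fix $i$, write $h=h_i$, and take $f=\sinh^2h$. Then
$$\partial_jf=\tfrac12\sinh(2h-2J_{ij}x_j)\sinh(2J_{ij})=J_{ij}\sinh2h+O(J_{ij}^2\cosh2h).$$
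So $\nabla f=(\sinh2h)J_i+z$, where $\|z\|_1=O(\tau\cosh2h)$. The entries of $\Gamma$ lie in $[-1,1]$, so $\langle z,\Gamma z\rangle\le\|z\|_1^2$. Since $\sinh^22h=4f+4f^2$, we obtain
$$\langle\nabla f,\Gamma\nabla f\rangle=O\big((\delta+\tau^2)(f+f^2)+\tau^2\big).$$
With (5) and $Ef\le2\delta$, this yields $Ef^2\le O(r^2/\epsilon)(\delta+Ef^2)$. For small $r$ we conclude that $Ef^2\le\epsilon\delta/2$.

Finally, $h$ is itself an affine predictor of $x_i$. We have $h^2\le f$ and $h\tanh h\ge\tanh^2h=f/(1+f)\ge f-f^2$. Admissibility therefore gives
$$1-\delta\le E(x_i-h)^2=1-2E[h\tanh h]+Eh^2\le1-Ef+2Ef^2 .$$
Hence $Ef\le(1+\epsilon)\delta$. $\square$

### 3.2 Consistency

For $s\in[0,1]$, let $S_s$ be the statistics whose means are $s$ times those of $S$ and whose covariance matrix is $s^2\Sigma+(1-s^2)I$. The diagonal of this matrix agrees with those means, and the matrix is admissible.

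Let $\mathcal I$ be the set of $s$ such that some Ising model with $V\le(1+\epsilon)\delta$ has statistics $S_s$. The uniform distribution shows that $0\in\mathcal I$. The set $\mathcal I$ is closed, because Lemma 8 confines the parameters to a compact set.

It is also open in $[0,1]$. The map $w\mapsto E_w\phi$ has an invertible Jacobian. So for $s'$ near a point of $\mathcal I$, some Ising model with $V\le(1+2\epsilon)\delta$ has statistics $S_{s'}$. Lemma 8 then puts $s'$ in $\mathcal I$.

Thus $1\in\mathcal I$. So $S$ is consistent, and $\mu_S$ is an Ising model $\mu_{w^*}$ satisfying the conclusions of Lemma 8.

### 3.3 The algorithm

Let $U$ be the set of $(\theta,J)$ satisfying, for all $i,j$,
$$|\theta_i|\le n,\qquad\|J_i\|^2\le\tau,\qquad|J_{ij}|\le\eta,\qquad J\preceq(1-C\tau\eta-\epsilon/L)I .$$
This explicit convex set contains $w^*$. It has polynomial diameter and contains a ball of inverse-polynomial radius about 0. By Lemma 6, we can estimate $\nabla\Phi_S$ at any point of $U$ to inverse-polynomial accuracy by sampling.

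Run projected gradient descent on $U$. After $T$ steps with gradient error $\xi'$, the average iterate $w$ satisfies the standard bound
$$\Phi_S(w)-\Phi_S(w^*)\le\mathrm{poly}(n)\,(T^{-1/2}+\xi').$$
By (2), the left side is $\mathrm{KL}(\mu_{w^*}\|\mu_w)$. Lemma 7 now shows that in polynomial time, and with probability $1-\xi/4$, we can reach $\|w-w^*\|_\infty\le\xi/(20n^2)$.

Then $|\ln(\mu_w(x)/\mu_S(x))|\le\xi/10$ for every $x$. The two laws therefore stay within distance $\xi/4$ after conditioning on any evidence, however unlikely. We finish by applying Lemma 6 to $\mu_w$ with error $\xi/2$. This proves Theorem 1. $\square$

## 4 Hardness above the threshold

We prove Theorem 2. Fix $\kappa'\in(1,\kappa_0)$ and a rational $t>0$ that is sufficiently small in terms of $\kappa',\kappa_0,r$. Put $D=\frac12\sinh^22t$. Choose a rational $m>0$ so small that $\beta=\mathrm{artanh}(m)/m>1$ satisfies
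$$1+D-\beta\ge D/\kappa' .$$
These numbers are constants. The notation $o(1)$ refers to growing input size.

### 4.1 A screened cloud

A *cloud* has $M$ main spins, grouped into $M/2$ pairs. Each pair $(x,x')$ has two further spins $(z,z')$, its *screen*. Let $T$ be the sum of the main spins, and let $Y=T/M$. The law $\pi$ of the cloud is proportional to
$$\exp\Big(\frac{\beta T^2}{2M}+t\sum_{\text{pairs}}(z+z')(x-x')\Big).$$

**Lemma 9** As $M\to\infty$:

(i) Under $\pi$, $|Y|\le M^{-1/4}$ except with probability $e^{-\Omega(\sqrt M)}$.

(ii) The covariance matrix of $\pi$ has norm at most $\kappa'/D+o(1)$.

(iii) Given $z=1$ and $z'=-1$ in every screen, $\big||Y|-m\big|\le M^{-1/4}$ except with probability $e^{-\Omega(\sqrt M)}$.

**Proof:** First omit the factor $e^{\beta T^2/2M}$, so that the pairs are independent. Summing out a screen gives the weight $4\cosh^2(t(x-x'))$. Hence $\Pr[x=x']=v/2$, where $v=1/(1+D)\ge\frac23$. It follows that
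$$Ee^{\lambda(x+x')}=1+v\sinh^2\lambda\le e^{v\lambda^2},$$
because the coefficient of $\lambda^{2j}$ in $\sinh^2\lambda$ is at most $(2/3)^{j-1}/j!$. So $T$ has variance $vM$, and $\Pr[|T|\ge s]\le2e^{-(1+D)s^2/2M}$.

Now restore the omitted factor, whose expectation is at least 1. Since $\beta<1+D$, the tail bound gives (i). It also gives uniform integrability, so by the central limit theorem
$$E_\pi T^2/M\to1/(1+D-\beta)\le\kappa'/D.$$

The law $\pi$ is invariant under permutations of the quadruples $(x,x',z,z')$. It is also invariant under $(x,x',z,z')\mapsto(x',x,-z,-z')$ on any one quadruple. So the covariance between distinct quadruples is $c\,uu^T$, where $u=(1,1,0,0)$ and $|c|\le1$. The indicator vector of the main spins is an eigenvector with eigenvalue $E_\pi T^2/M$. On its orthogonal complement the quadratic form is at most $4+2|c|\le6\le\kappa'/D$. This proves (ii).

The evidence in (iii) cancels the screens and leaves the Curie–Weiss model at $\beta>1$. By Stirling's formula, the weight of a value $Y$ is $e^{M(\beta Y^2/2-I(Y))}$ up to polynomial factors, where $I'=\mathrm{artanh}$. The exponent is maximized exactly at $\pm m$, and its second derivative there is negative. This gives (iii). $\square$

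### 4.2 The reduction

We reduce from deciding whether a graph has an independent set of size $k$. Take a 0/1 variable $b_v$ for each vertex, and one more variable $b_0$. Consider
$$\sum_vb_v-2\sum_{\text{edges }uv}b_ub_v-2(1-b_0)\sum_vb_v-(k-\tfrac12)b_0 .$$
With $b_0=0$, its maximum is 0. With $b_0=1$, its maximum is at least $\frac12$ on a yes instance and at most $-\frac12$ on a no instance. Substitute $b=(1+\sigma)/2$ and drop the constant term. This gives a multilinear quadratic polynomial $Q(\sigma)$ in $N$ signs.

Take one cloud for each sign, and define
$$H=10N\,Q(Y_0/m,\dots,Y_{N-1}/m),\qquad\mu_w\propto e^H\,\pi^{\otimes N}.$$
This is an Ising model on $n=2NM$ spins. Let $W=\mathrm{poly}(N)$ be the sum of the absolute coefficients of $H$, as a polynomial in the $Y_a$. Take an even $M=\mathrm{poly}(N)$ with $M\ge(W+N)^8$.

We always have $|H|\le M^{1/8}$. If all $|Y_a|\le M^{-1/4}$, then $|H|\le M^{-1/8}$. By Lemma 9(i), this last event fails with probability $e^{-\Omega(\sqrt M)}$ under $\pi^{\otimes N}$, and hence also under $\mu_w$.

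*The value of $\kappa$.* For every unit vector $u$, the preceding bounds give
$$E_w(u\cdot x)^2\le(1+o(1))\,E_{\pi^{\otimes N}}(u\cdot x)^2+o(1).$$
So the covariance matrix of $\mu_w$ has $\lambda_{\max}\le\kappa'/D+o(1)$.

The field exerted on a quadruple by all other spins is bounded, and is $o(1)$ with high probability. Thus each quadruple is within $O(t)+o(1)$ of uniform. The local field of a spin is $t(z+z')$, $-t(z+z')$ or $t(x-x')$, plus this outside field. Hence $Eh_i^2=2t^2(1+O(t))+o(1)$ for every spin.

No predictor does better than the conditional expectation, so $R^2\le\max_iE\tanh^2h_i\le\max_iEh_i^2$. Since $D\ge2t^2$,
$$\kappa\le\kappa'(1+O(t))+o(1)<\kappa_0 .$$
The absolute row sums of $J$ and all local fields are at most 2. Also $\tau$ and $V$ are $O(t^2)$. Lemma 5(i) then gives $\lambda_{\min}\ge\frac14$. As $R\le2t$, the statistics of $\mu_w$ are $(r/2)$-weak.

*Writing down the statistics.* We have $E_w\phi=E[\phi e^H]/E[e^H]$, with the expectations on the right taken under $\pi^{\otimes N}$. Replacing $e^H$ by its Taylor polynomial of degree 200 changes each expectation by $O(M^{-25})$.

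After expansion there are polynomially many terms. Each is a product of single-cloud expectations of a power of $T$ times at most two spins. These can be computed by dynamic programming over the pairs. As $n\le M^2$, we obtain in deterministic polynomial time rational statistics $S$ with
$$\|S-E_w\phi\|_\infty\le n^{-8}.$$
They are $r$-weak and satisfy $\kappa(S)\le\kappa_0$.

If $\|w'-w\|_\infty=n^{-3}$, then (2) and Lemma 7 give
$$\Phi_S(w')-\Phi_S(w)\ge\Omega(n^{-8})-n^{-9}>0.$$
So $\Phi_S$ has a critical point inside this box. Therefore $S$ is consistent, and $\mu_S(x)=(1+O(1/n))\mu_w(x)$ for every $x$.

*The query.* Let $e$ set $z=1$ and $z'=-1$ in every screen. Let $\sigma_a$ be the sign of $Y_a$. By Lemma 9(iii) and the bound $|H|\le M^{1/8}$, we may restrict attention to the event that $|Y_a-m\sigma_a|\le M^{-1/4}$ for all $a$. On this event $H=10NQ(\sigma)+o(1)$.

Without the factor $e^H$, the signs are uniform and independent of the $|Y_a|$. So the conditional law of $\sigma$ is within $o(1)$ of the law proportional to $e^{10NQ(\sigma)}$. Under that law, $\sigma_0$ differs from its value at the maximizers of $Q$ with probability at most $2^Ne^{-5N}$.

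Let $X_1$ be a main spin of cloud 0. Under $\mu_w(\cdot\mid e)$ it has the same mean as $Y_0$. Hence
$$\mu_S(X_1=1\mid e)=\frac{1\pm m}2+o(1),$$
with the plus sign exactly on yes instances. Taking $\gamma=m/3$ proves Theorem 2. $\square$

## 5 On the difficulty of inference without evidence

### 5.1 Solution sets as maximum entropy distributions

Let $\Psi$ be a satisfiable system of constraints, each on at most four 0/1 variables. Fix $k\ge2$. We encode the solutions of $\Psi$ by randomizing tableaux [13, 7, 14].

Write each variable as the exclusive-or of $k+1$ random *shares*. By Barrington's theorem [2], each constraint is equivalent to an equation $g_1(u_1)\cdots g_p(u_p)=1$ in the group $S_5$. Here $p$ is a constant, each $u_j$ is a share, and each $g_j$ maps $\{0,1\}$ to $S_5$.

The *tableau* of the constraint has group entries satisfying
$$a_{0,j}=g_j(u_j),\qquad a_{l,j}=b_{l,j-1}^{-1}\,a_{l-1,j}\,b_{l,j}\quad(1\le l\le k+1),\qquad c_j=c_{j-1}\,a_{k+1,j},$$
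where $b_{l,0}=b_{l,p}=c_0=c_p=1$. The remaining $b_{l,j}$ are uniform and independent. These entries, together with the first $k$ shares of each variable, are the *coins*.

Call each displayed equation a *test*, and call $l$ its layer when it has the middle form. Regard each share as a further test that always passes. Introduce an indicator variable for every test and every assignment to its entries that passes it.

A string of indicators is *valid* if exactly one indicator of each test is on, and any two that are on agree on their common entries. Valid strings correspond bijectively to pairs (solution of $\Psi$, coins). They are exactly the zeros of the nonnegative quadratic polynomial
$$P=\sum_{\text{tests}}\Big(\sum_{\text{its indicators }\iota}\iota-1\Big)^2+\sum_{\text{disagreeing }\iota,\iota'}\iota\,\iota' .$$

**Lemma 10** Let $\rho$ be the uniform distribution on valid strings. Its complete $k$-wise statistics $S$ can be computed from $\Psi$ in polynomial time, and $\mu_S=\rho$. If each variable of $\Psi$ occurs in boundedly many constraints, then the covariance matrix of $\rho$ has bounded norm.

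**Proof:** Fix a solution and any $k$ tests. In each tableau, some layer $l$ contains none of these tests. Given the shares and the earlier layers, the row $(a_{l,j})_j$ is uniform among rows with product 1. So the chosen tests after layer $l$ have a fixed joint law, and are independent of all the other chosen tests.

Each remaining test depends on only one share, together with entries $b$ from earlier layers. At most $k$ shares are involved, and any $k$ shares are independent and uniform. The joint law of the $k$ tests thus does not depend on the solution, and can be found by an enumeration of constant size.

The same argument shows that two tests are independent unless they lie in one tableau or involve the same share. With bounded occurrence, the covariance matrix has boundedly many nonzero entries in each row.

Finally, any distribution with statistics $S$ has $E[P]=0$, so it is supported on valid strings. Among such distributions, $\rho$ has the greatest entropy. $\square$

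**Proof of Theorem 4:** Take a 3CNF formula with $v$ variables and $s$ satisfying assignments. Add variables $y,z_1,\dots,z_{2v}$. Let $\Psi$ require that $y$ imply every clause, and that every $z_j$ imply $y$.

There are $2^v$ solutions with $y=0$, and $s\,2^{2v}$ solutions with $y=1$. Let $F$ say that all $k+1$ shares of $y$ are 0. By Lemma 10,
$$\mu_S(F)=\frac{2^{-k}}{1+2^vs}.$$
Both claims follow. $\square$

### 5.2 Making the statistics weak

We prove Theorem 3. We use the PCP theorem in the following form [9]. For some $g>0$, given a 3CNF formula in which each variable occurs five times, it is NP-hard to tell whether it is satisfiable or every assignment violates a $g$ fraction of its clauses.

Let the formula have $K$ clauses, and put $B=\lceil8/g\rceil$. For each clause $c$, add variables $y_c,z_{c,1},\dots,z_{c,B}$. Let $\Psi$ require that $y_c$ imply clause $c$, and that each $z_{c,j}$ imply $y_c$. Apply Lemma 10 with $k=2$. Writing indicators as signs, we get a distribution $\rho$ on $N=O(K)$ signs whose covariance matrix $\Sigma_0$ has norm $O(1)$.

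*Critical clouds.* We use the near-critical Curie–Weiss scaling of Simon and Griffiths [19]. Choose a large constant $y_0$, depending only on $g$. Then choose a large odd constant $M$, depending also on $r$.

Let $\pi\propto e^{\beta T^2/2M}$ be a law on $M$ spins with sum $T$, where
$$\beta=1+\frac{y_0^2/3+o_M(1)}{\sqrt M}$$
and $e^{2\beta/M}$ is rational. Here we put $Y=T/M^{3/4}$.

By Stirling's formula, as $M\to\infty$ the law of $Y$ tends to the density proportional to $e^{-(y^2-y_0^2)^2/12}$. The binomial probabilities are $O(M^{-1/2})e^{-T^2/2M-Y^4/13}$. So the moments of $|Y|$ converge, as does the expectation in (6) below. Since $(|y|-y_0)^4\le(y^2-y_0^2)^2$, the limit of that expectation is at most
$$\int e^{-(y^2-y_0^2)^2/24}dy\Big/\int e^{-(y^2-y_0^2)^2/12}dy .$$
This ratio tends to $\sqrt2$ as $y_0\to\infty$. We may therefore assume that
$$E_\pi\,e^{(|Y|-y_0)^4/24}\le2.\tag{6}$$
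In particular, $\bar y=E_\pi|Y|=y_0+O(1)$.

For a law $\lambda$ on $N$ signs, let $\hat\lambda$ be the law obtained by replacing each sign $\sigma_a$, independently, by a sample of $\pi$ conditioned on $\mathrm{sign}(Y)=\sigma_a$. Let $S$ be the pairwise statistics of $\hat\rho$. They are rational, and computable from those of $\rho$.

The correlation of two spins in one cloud is $q=O(y_0^2/\sqrt M)$. On vectors that sum to zero in every cloud, the covariance matrix of $S$ acts as $1-q$. On vectors that are constant on clouds, it acts as
$$\sqrt M\,\big(\mathrm{Var}_\pi|Y|\cdot I+\bar y^2\Sigma_0\big).$$
For large $M$ we get $\lambda_{\min}=1-q$, $R^2\le q$ and $\lambda_{\max}=O(y_0^2\sqrt M)$. So $S$ is $r$-weak, and $\kappa(S)\le\kappa_1$ for a constant $\kappa_1=O(y_0^4)$ that does not depend on $r$.

*The signs under $\mu_S$.* Let $\lambda$ be the law of the cloud signs $\sigma$ under $\mu_S$, and write $\mathcal H$ for entropy. The expectation of $\ln\pi$ on each cloud is determined by $S$. Therefore
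$$\mathrm{KL}(\mu_S\|\hat\lambda)=\mathcal H(\lambda)-\mathcal H(\rho)+\mathcal H(\hat\rho)-\mathcal H(\mu_S)\le\mathcal H(\lambda)-\mathcal H(\rho).$$
So $\mathcal H(\lambda)\ge\mathcal H(\rho)$, and the divergence is at most $N\ln2$.

Under $\hat\lambda$ the $|Y_a|$ are independent. The inequality $E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln E_\nu e^f$, together with (6), gives $\sum_aE(|Y_a|-y_0)^4=O(N)$ under $\mu_S$. Hence
$$\sum_aE(Y_a/\bar y-\sigma_a)^4=O(N/y_0^4).$$
Let $G$ be a multilinear polynomial of degree at most 3, with bounded coefficients, in which each variable occurs in boundedly many terms. Hölder's inequality gives
$$E\,G(\sigma)=E\,G(Y/\bar y)+O(N/y_0).\tag{7}$$
If $G$ has degree at most 2, the statistics force $E\,G(Y/\bar y)=E_\rho G$. Taking the multilinear form of $P$, we find $E\,P(\sigma)=O(N/y_0)$.

*Decoding.* In the rest of the proof, $o(\cdot)$ refers to $y_0\to\infty$. Read each share from the indicator saying that it equals 1. Read each entry $b_{l,j}$ from one designated test, using a default value if necessary. This extracts from $\sigma$ some coins and an assignment $u$ to the variables of $\Psi$.

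Group the indicators into blocks, one for each tableau and one for the shares of each variable. Call a block *bad* if it, or a share block that it uses, meets a nonzero term of $P$. The expected number of bad blocks is $o(K)$.

A block that is not bad is determined by $u$ and the coins. If it is a tableau, then $u$ satisfies its constraint. The positions and contents of the bad blocks have entropy $o(K)$. Since $\mathcal H(\lambda)\ge\mathcal H(\rho)$, we obtain, in bits,
$$\mathcal H(u)\ge\log_2(\text{number of solutions of }\Psi)-o(K).$$

Let $p$ be the average over $c$ of $\Pr[y_c=1]$ in $u$. On a no instance, $p\le1-g+o(1)$. On a yes instance, $\Psi$ has at least $2^{BK}$ solutions. The formula's variables and the $y_c$ carry at most $4K$ bits. Given these, the $z_{c,j}$ carry at most $pBK+o(K)$ bits. Hence $p\ge1-4/B-o(1)\ge1-g/2-o(1)$.

It remains to estimate $p$. Up to a fixed sign, $(-1)^{y_c}$ is a product $\sigma_a\sigma_{a'}\sigma_{a''}$ of three share indicators. Choose one spin from each of their clouds. By uniqueness, $\mu_S$ is invariant under permutations within clouds. So the product of the three spins has expectation $M^{-3/4}E[Y_aY_{a'}Y_{a''}]$.

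This expectation is determined by $S$ and the probability that all three spins equal 1. By (7), estimates of these $K$ probabilities within a sufficiently small constant $\gamma$ determine $p$ within $g/10$. This separates the two cases and proves Theorem 3. $\square$

## 6 Open Questions

Theorems 1 and 3 place the threshold for inference without evidence between 1 and a large constant. We do not know whether it equals 1. We also do not know what should replace $\kappa$ when the statistics are not weak, and in particular when the variables are strongly biased. Finally, Theorem 1 needs all pairwise statistics. When only some are given, one may complete $\Sigma$ so as to maximize its determinant. Does the value of $\kappa$ for this completion play the same role?
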